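# Symmetry of the Bregman distance, rotations, and a Dvoretzky-type theorem for nonlinear operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for split variational inclusions in Banach spaces rest on the Bregman distance, which can be symmetric only in a Hilbert space. We characterize the smooth real Banach spaces $E$ in which it is symmetric up to a constant factor. This holds if and only if $E$ lies isometrically in a uniformly convex and uniformly smooth space whose isometries carry any unit vector of $E$ to any other, the stabilizer of such a vector fixing only its multiples. It is also equivalent to a Dvoretzky-type theorem: in some uniformly convex and uniformly smooth space $X$, any finitely many bounded maps from the unit sphere into $X^*$ are close, in the sense of graphs, to multiples of the duality map on an almost isometric copy of any prescribed finite dimensional subspace of $E$. Such an $E$ is finitely representable in every renorming of a suitable $X$. We give an application to split variational inclusions and a numerical example.

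**Mathematics Subject Classification.** 46B07, 46B04, 47H05, 47J25.

**Keywords.** Bregman distance, duality map, maximal monotone operators, split variational inclusion problem, uniformly convex and uniformly smooth Banach space.

## 1. Introduction

The split feasibility problem of Censor and Elfving [8] asks for a point of a closed convex set whose image under a linear map $A$ lies in a second such set. Byrne [7] solved it by the CQ algorithm. Moudafi [21] replaced the sets by maximal monotone operators $U$ and $T$, which leads to the split variational inclusion problem
$$\text{find } x \text{ such that } 0\in Ux \text{ and } 0\in T(Ax). \tag{1.1}$$
Schöpfer *et al.* [27] carried the CQ algorithm to $p$-uniformly convex and uniformly smooth Banach spaces, using the duality map $J^p$ and the Bregman distance $\triangle_p$. Abbas *et al.* [1] studied (1.1) in arbitrary uniformly convex and uniformly smooth spaces. Apart from additional projections, their method consists of the step
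$$x_{n+1}=(J^p+\delta_nU)^{-1}\Big(J^px_n-\lambda_nA^*J^p\big(Ax_n-(J^p+\delta_nT)^{-1}J^pAx_n\big)\Big). \tag{1.2}$$

The price of leaving Hilbert space is that the order of the arguments of $\triangle_p$ matters. For instance, Lemma 1.10 of [1], as printed, equates $\triangle_p(x,y)$ with a quantity equal to $\triangle_p(y,x)$. Such an identity makes $\langle J^2x,y\rangle$ symmetric, and hence an inner product. What one can hope for is
$$\triangle_p(x,y)\le K\triangle_p(y,x)\quad\text{for all }x,y. \tag{1.3}$$
The best constant in such an inequality governs step sizes in Bregman gradient methods [4], and it has been estimated for particular functions [17, 23]. In finite dimensions, related conditions are studied in [6, 16]. We ask which Banach spaces satisfy (1.3), and why.

In a Hilbert space the symmetry comes from rotations. Rotations also underlie Milman's form of Dvoretzky's theorem [20]: a uniformly continuous function on the sphere of $\ell_2$ is almost constant on the spheres of subspaces of any finite dimension. Analogues are known for $\ell_p^n$ [14], and Krivine [18] proved that $\ell_p$ is finitely representable in each of its renormings. If the ambient space need not be uniformly convex, then rotations and almost constant copies are available for every finite dimensional space [3, 19]. Within superreflexive spaces, almost transitivity forces a modulus of convexity of power type [15].

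In this paper we prove that (1.3) is exactly the condition under which both phenomena, in the forms of Definitions 1.3 and 1.4, occur in a uniformly convex and uniformly smooth space (Theorem 2.8). To our knowledge both equivalences are new. We glue copies of the space along a tree, and then transfer the resulting norm to finite graphs of large girth. Such graphs were recently used in [29] to construct a superreflexive space whose sphere does not embed uniformly into Hilbert space. We do not use that result.

All spaces are real, and $S_E$ is the unit sphere of $E$.

**Definition 1.1.** Let $E$ be smooth, $1<p<\infty$ and $\frac1p+\frac1q=1$. The duality map $J^p$ is the derivative of $\frac1p\|\cdot\|^p$, and
$$\triangle_p(x,y)=\tfrac1q\|x\|^p-\langle J^px,y\rangle+\tfrac1p\|y\|^p.$$
We write $J=J^2$ and $\triangle=\triangle_2$. For $a,b\in S_E$ and every $p$ we have $\triangle_p(a,b)=1-\langle Ja,b\rangle$. For $K\ge1$, we call $E$ *$K$-symmetric* if (1.3) holds with $p=2$.

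**Definition 1.2.** The modulus of convexity of $X$ is
$$\delta_X(\epsilon)=\inf\{1-\|\tfrac12(x+y)\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge\epsilon\}.$$
We use the same definition for seminorms. For a seminorm $Z$, put $Z(x,y)=(Z(x)^2+Z(y)^2)^{1/2}$. For $1\le\kappa\le2$, we call $Z$ a *$\kappa$-seminorm* if
$$Z(x+y,x-y)\le\sqrt{2\kappa}\,Z(x,y)\quad\text{for all }x,y.$$
Every seminorm is a $2$-seminorm.

**Definition 1.3.** A Banach space $X\supset E$ is *isotropic along $E$* if its group of surjective linear isometries has the following two properties.

1. $S_E$ lies in one orbit.
2. For $a\in S_E$, the only vectors of $X$ fixed by the whole stabilizer of $a$ are the multiples of $a$.

**Definition 1.4.** A linear map $\iota$ is *$\epsilon$-isometric* if $\big|\|\iota z\|-\|z\|\big|\le\epsilon\|z\|$ for all $z$. A space $X$ *reproduces the duality map of* a smooth space $E$ if the following holds. Let $F\subset E$ be a finite dimensional subspace, let $\epsilon>0$, and let $M_1,\dots,M_m:S_X\to X^*$ be bounded maps, not necessarily continuous. Then there are an $\epsilon$-isometric map $\iota:F\to X$ and real numbers $c_1,\dots,c_m$ such that for each $a\in S_F$ some $x\in S_X$ satisfies
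$$\|x-\iota a\|\le\epsilon,\qquad \|\iota^*M_jx-c_jJ_Fa\|\le\epsilon\quad(1\le j\le m).$$

**Lemma 1.5.** *The following facts are known.*

1. ([10]) *A sum of spaces with a common positive modulus of convexity, taken with respect to a uniformly convex $1$-unconditional norm, is uniformly convex. Its modulus is bounded below in terms of the two given moduli.*
2. ([9, 11, 28]) *A uniformly convex norm is a $\kappa$-norm for some $\kappa<2$ depending only on its modulus. A $\kappa$-norm with $\kappa<2$ is equivalent to a uniformly convex norm. For $1<r\le2$, the norm of $\ell_r$ is a $2^{2/r-1}$-norm.*
3. ([2], Prop. 2.3) *A group of surjective linear isometries of a uniformly convex Banach space preserves an equivalent norm that is uniformly convex and uniformly smooth.*
4. ([13]) *Let $\mathcal K$ be compact and convex and let $\mathcal P$ be convex. If $\Phi:\mathcal K\times\mathcal P\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_{\mathcal P}\sup_{\mathcal K}\Phi=\sup_{\mathcal K}\inf_{\mathcal P}\Phi$.*

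**Lemma 1.6.** *Inequality (1.3) holds with some constant if and only if it holds with some constant for unit vectors. In particular, this property does not depend on $p$.*

*Proof.* For $a,b\in S_E$ and $r,s\ge0$, not both zero,
$$\triangle_p(ra,sb)=\big(\tfrac1qr^p-r^{p-1}s+\tfrac1ps^p\big)+r^{p-1}s\,\triangle(a,b).$$
The bracket is comparable to $(r+s)^{p-2}(r-s)^2$, with constants depending only on $p$. Treating the case $s/2\le r\le2s$ and its complement separately, we see that $\triangle_p(ra,sb)$ is comparable to $(r+s)^{p-2}(r-s)^2+(r+s)^p\triangle(a,b)$. □

Next we recall the Lions–Peetre method of means; see [5]. Let $Z_0,Z_1$ be seminorms on a vector space and let $0<\theta<1$. For a vector valued step function $u$ on $\mathbb R$ with bounded support, put
$$\alpha_i(u)^2=\int e^{2(\theta-i)s}Z_i(u(s))^2\,ds.$$
Define $[Z_0,Z_1]_\theta(x)=\inf\{\max(\alpha_0(u),\alpha_1(u)):\int u=x\}$.

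**Lemma 1.7.** *The seminorm $Y=[Z_0,Z_1]_\theta$ has the following properties.*

1. $Y\le3\max(Z_0,Z_1)$.
2. *If $Z_0$ is a $\kappa$-seminorm, then $Y$ is a $\kappa^{1-\theta}2^\theta$-seminorm.*
3. *If $Y(x)\le1$, then $x$ is a finite sum $\sum_{i\ge0}x_i$ with $Z_0(x_i)\le C_\theta e^{-\theta i}$ for $i\ge1$ and $Z_1(x_i)\le C_\theta e^{(1-\theta)i}$ for $i\ge0$.*

*Proof.* For (1), take $u=x1_{[0,1]}$. Translating $u$ shows that $Y(x)=\inf\alpha_0(u)^{1-\theta}\alpha_1(u)^\theta$. So if $\int u=x$ and $\int v=y$, Hölder's inequality gives
$$\sum_\pm Y(x\pm y)^2\le\Big(\sum_\pm\alpha_0(u\pm v)^2\Big)^{1-\theta}\Big(\sum_\pm\alpha_1(u\pm v)^2\Big)^\theta.$$
This yields (2), since $\alpha_0$ is a $\kappa$-seminorm and $\alpha_1$ is a $2$-seminorm. For (3), choose $u$ with $\alpha_0(u),\alpha_1(u)\le2$. Put $x_0=\int_{-\infty}^0u$ and $x_i=\int_{i-1}^iu$, and apply the Cauchy–Schwarz inequality. □

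The following is Maurey's sampling argument [24].

**Lemma 1.8.** *Let $Z$ be a $\kappa$-seminorm and let $k=2^l$. For independent random signs $\sigma_i$,*
$$\mathbb E\,Z\Big(\sum_{i\le k}\sigma_iy_i\Big)^2\le\kappa^l\sum_{i\le k}Z(y_i)^2.$$
*If $\bar\xi$ is the mean of $k$ independent copies of a finitely valued random vector $\xi$, then*
$$\mathbb E\,Z(\bar\xi-\mathbb E\xi)\le2(\kappa/2)^{l/2}\max Z(\xi).$$

*Proof.* Split the sum into halves and use induction on $l$. The second inequality follows by symmetrization. □

Let $\Lambda$ and $V$ be finite sets. We call the elements of $V$ *points*, and injective maps $\beta:\Lambda\to V$ *blocks*. The incidence graph of a family of blocks joins $\beta$ to $\beta(a)$ by an edge with label $a$. We need a variant of a theorem of Erdős and Hajnal [12].

**Lemma 1.9.** *Given $k=|\Lambda|\ge2$ and positive integers $r,m$, there is $d$ with the following property. For every $g$ there are a finite set $V$ and a family of blocks such that:*

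1. *each point lies in at most $d$ blocks;*
2. *the incidence graph has girth greater than $g$;*
3. *every $r$-colouring of $V$ has more than $m|V|$ monochromatic blocks.*

*Proof.* Choose an integer $L$ with $Lr^{1-k}\ge\max\{2(m+3),8(1+\log r)\}$, and put $d=2L^2k^2$. Let $|V|=n$ and draw $Ln$ independent uniform maps $\Lambda\to V$. For a fixed colouring, each map is monochromatic with probability at least $r^{1-k}$. By Chernoff's inequality and a union bound, with probability at least $1-e^{-n}$ every colouring has at least $(m+3)n$ monochromatic maps.

We count three kinds of defects. The expected number of noninjective maps is at most $Lk^2$. The expected number of cycles of length $2l\le g$ is at most $(Lk^2)^l$ for each $l$. A given map meets on average at most $Lk^2$ others, so the expected number of maps that meet at least $d$ others is at most $n/2$. Hence, for large $n$, there are at most $2n$ defects with probability at least $1/2$. Take an outcome with both properties and delete one map for each defect. □

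## 2. Main results

In Lemmas 2.1–2.3, $E$ is a $K$-symmetric space. The letter $C$ denotes constants that depend only on $K$, and
$$P=1+1/K,\qquad Q=1+K,\qquad R=2Q.$$
Note that $1/P+1/Q=1$. Put
$$D(x,h)=\triangle(x,x+h)+\triangle(x,x-h)=\tfrac12\|x+h\|^2+\tfrac12\|x-h\|^2-\|x\|^2.$$
For $t>0$, let $\|\cdot\|_{x,t}$ be the norm with unit ball $\{h:D(x,h)\le t\}$. Thus $\|\cdot\|_{0,1}$ is the norm of $E$.

**Lemma 2.1.** *Let $x,y,h\in E$.*

1. *For $s\ge1$, we have $s^P\triangle(x,x+h)\le\triangle(x,x+sh)\le s^Q\triangle(x,x+h)$.*
2. *We have*
$$|\langle Jy-Jx,h\rangle|\le D(x,h)+\triangle(y,x),$$
$$D(y,h)\le2^Q(\triangle(x,y)+D(x,h)),\qquad D(y,y-x)\le2^Q\triangle(x,y).$$
3. *The norms $\|\cdot\|_{x,t}$ have a common positive modulus of convexity depending only on $K$.*
4. *For $a\in S_E$ and $0<t\le1$, we have $\frac12t^{-1/Q}\|h\|\le\|h\|_{a,t}\le4t^{-1/P}\|h\|$.*

*Proof.* The function $\varphi(h)=\triangle(x,x+h)$ is nonnegative and convex.

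(1) For $g(s)=\varphi(sh)$ we have $\triangle(x+sh,x)=sg'(s)-g(s)$. Hence $Pg(s)\le sg'(s)\le Qg(s)$, and we integrate.

(2) Put $u=y-x$. Then
$$\varphi(\pm h)\ge\varphi(u)+\langle\varphi'(u),\pm h-u\rangle=\pm\langle Jy-Jx,h\rangle-\triangle(y,x),$$
which gives the first inequality. Next, $D(y,h)=\varphi(u+h)+\varphi(u-h)-2\varphi(u)$, and $\varphi(u\pm h)\le2^{Q-1}(\varphi(u)+\varphi(\pm h))$ by (1). Finally, $D(y,u)\le\varphi(2u)\le2^Q\varphi(u)$.

(3) Suppose that $D(x,w\pm u)\le t$ and $\|u\|_{x,t}\ge\epsilon/2$, where $0<\epsilon\le2$. Then $D(x,w)\le t$, so $\triangle(x+w,x)\le Kt$. Put $L=2^{Q+1}Q/\epsilon$. By convexity and (2),
$$2^QQt\le D(x,Lu)\le2^Q\big(Kt+D(x+w,Lu)\big).$$
So $D(x+w,Lu)\ge t$, and (1) gives $D(x+w,u)\ge L^{-Q}t$. The identity
$$D(x,w+u)+D(x,w-u)=2D(x,w)+D(x+w,u)+D(x-w,u)$$
now yields $D(x,w)\le(1-L^{-Q}/2)t$. By (1), $\|w\|_{x,t}\le(1-L^{-Q}/2)^{1/Q}$.

(4) If $\|h\|=2$, then $3\le D(a,h)\le8$. So (1) gives $3(\|h\|/2)^Q\le D(a,h)\le8(\|h\|/2)^P$ for $\|h\|\le2$, and (4) follows. □

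In particular $E$ is strictly convex. So for $a,b\in S_E$ with $b\ne\pm a$ there is a unique integer $s(a,b)=s(b,a)\ge0$ such that
$$t/2<1-|\langle Ja,b\rangle\langle Jb,a\rangle|\le t,\qquad\text{where }t=2^{-s(a,b)}.$$
We write $\pi_bz=z-\langle Jb,z\rangle b$.

**Lemma 2.2.** *For such $a,b,t$ and all $h\in\ker Ja$,*
$$|\langle Jb,a\rangle|\le1-\frac t{2Q},\qquad|\langle Jb,h\rangle|\le C\min\{t\|h\|_{a,t},\ t^{1/Q}\|h\|\}, \tag{2.1}$$
$$\|\pi_ba\|_{b,t}\le C,\qquad\|\pi_bh\|_{b,t}\le C\|h\|_{a,t}. \tag{2.2}$$

*Proof.* Put $k=\langle Ja,b\rangle$ and $l=\langle Jb,a\rangle$. Applying (1.3) to $a$ and $\pm b$ gives $1-|k|\le K(1-|l|)$. Hence $t/2<1-|kl|\le Q(1-|l|)$, which is the first claim.

No claim changes when $b$ is replaced by $-b$, so assume $k\ge0$. Then $\triangle(a,b)\le t$ and $\triangle(b,a)\le Kt$. If $\|h\|_{a,t}\le1$, Lemma 2.1(2) gives $|\langle Jb,h\rangle|\le Qt$ and $\|h\|_{b,t}\le2^{Q+1}$. It also gives $\|a-b\|_{b,t}\le2^Q$. By Lemma 2.1(4), $t\|h\|_{a,t}\le4t^{1/Q}\|h\|$ and $\|b\|_{b,t}\le4/t$. Since $\pi_ba=(a-b)+\triangle(b,a)b$, all the claims follow. □

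Let $\Lambda\subset S_E$ have at least two elements and no antipodal pair, and let $I$ be a nonempty set. Let $\mathbb T=\mathbb T(\Lambda,I)$ be the bipartite tree of *points* and *blocks* with edges labelled by $\Lambda$, in which each block has one edge with each label and each point has $|I|$ edges with each label. Let $\Gamma$ be its group of automorphisms preserving labels and vertex types. Every such isomorphism between finite subtrees extends to an element of $\Gamma$.

Let $W$ be the vector space generated by a vector $e_v$ for each point $v$ and a linear copy $j_\beta(E)$ of $E$ for each block $\beta$, subject to the relations
$$j_\beta(a)=e_v\quad\text{whenever the edge }\beta v\text{ has label }a.$$
The group $\Gamma$ acts linearly on $W$. Given a root point $o$, let $a_\beta$ be the label of the edge leading from $\beta$ towards $o$.

The next construction compares norms attached to different roots, as in the representations of Pytlik and Szwarc [25]. It uses iterated $\ell_R(\ell_P)$ norms, as in [26].

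**Lemma 2.3.** *There is a $\Gamma$-invariant seminorm $N$ on $W$, with a positive modulus of convexity depending only on $K$, such that $N(e_v)=1$ for all points $v$. Moreover, for every root and every finitely supported family $h_\beta\in\ker Ja_\beta$,*
$$N\Big(\sum_\beta j_\beta(h_\beta)\Big)\le C\Big(\sum_\beta\|h_\beta\|^P\Big)^{1/P}. \tag{2.3}$$

*Proof.* **Step one.** We define a seminorm $N_o$ for each root $o$.

Form an auxiliary rooted tree. Besides its root, it has a node $(\beta,s)$ for each block $\beta$ and each $s\in\{*,0,1,2,\dots\}$. If $\beta$ is adjacent to $o$, the parent of $(\beta,s)$ is the root. Otherwise the path from $\beta$ to $o$ begins $\beta,v,\beta'$. If the edge $\beta'v$ has label $b$, the parent of $(\beta,s)$ is $(\beta',s(a_{\beta'},b))$. The nodes $(\beta,*)$ are leaves.

For a finitely supported real family $(c_\nu)$ on the nodes, define
$$n(\nu)=\Big(|c_\nu|^R+\Big(\sum_{\nu'\text{ child of }\nu}n(\nu')^P\Big)^{R/P}\Big)^{1/R}.$$
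The value at the root is a $1$-unconditional norm. It is the $\ell_R$ norm on chains and the $\ell_P$ norm on antichains.

Let $R'$ be conjugate to $R$. Clarkson's inequality
$$(\|x+y\|^R+\|x-y\|^R)^{1/R}\le2^{1/R}(\|x\|^{R'}+\|y\|^{R'})^{1/R'}$$
holds in $\mathbb R$. By Minkowski's inequality it passes to $\ell_r$-sums for $R'\le r\le R$. So our norm satisfies it and is uniformly convex.

A *representation at $o$* of $x\in W$ is a finite sum
$$x=\tau e_o+\sum_{\beta,s}j_\beta(h_{\beta,s}),\qquad h_{\beta,s}\in\ker Ja_\beta.$$
Its *cost* is the norm of the family with entry $|\tau|$ at the root, $\|h_{\beta,*}\|$ at $(\beta,*)$, and $2^{-s/R}\|h_{\beta,s}\|_{a_\beta,2^{-s}}$ at $(\beta,s)$. Representations exist, by induction on the distance from $o$. Let $N_o(x)$ be the infimum of their costs.

By Lemmas 1.5(1) and 2.1(3), the cost has a positive modulus of convexity depending only on $K$. The same is then true of its quotient $N_o$.

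Define a functional $\psi$ recursively by $\psi(e_o)=1$ and $\psi(j_\beta z)=\langle Ja_\beta,z\rangle\psi(e_v)$, where $v$ is the neighbour of $\beta$ nearest to $o$. It respects the relations of $W$, and $\psi(x)=\tau$ in every representation. Hence $N_o(e_o)=1$.

**Step two.** We show that $N_{o'}\le CN_o$ for all roots $o,o'$.

Let $o=v_0,\beta_1,v_1,\dots,\beta_n,v_n=o'$ be the path between them. Let $a_i$ and $b_i$ be the labels of $\beta_iv_{i-1}$ and $\beta_iv_i$. Put $s_i=s(a_i,b_i)$ and $t_i=2^{-s_i}$. Take a representation at $o$ of cost at most $1$, and divide its nodes into three groups.

The nodes of blocks off the path form a union of full subtrees. These subtrees and their norms are the same for both roots. The cost of this part is the $\ell_P$-sum of their values, so it is at most $1$ at $o'$ as well.

The nodes $(\beta_i,s)$ with $s\ne s_i$ form an antichain. By Lemma 2.1(4), for integer $s$ the norm $\|h_{\beta_i,s}\|$ is at most $2\cdot2^{-s/R}$ times the corresponding entry. So Hölder's inequality gives
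$$\sum_i\|u_i\|^P\le C,\qquad\text{where }u_i=\sum_{s\ne s_i}h_{\beta_i,s}. \tag{2.4}$$

The root and the nodes $(\beta_i,s_i)$ form a chain. With $h_i=h_{\beta_i,s_i}$ and $g_i=\|h_i\|_{a_i,t_i}$, this gives
$$|\tau|^R+\sum_it_ig_i^R\le1. \tag{2.5}$$

Put $m_0=\tau$ and $m_i=\langle Jb_i,m_{i-1}a_i+h_i+u_i\rangle$. Telescoping along the path, we obtain
$$\tau e_o+\sum_ij_{\beta_i}(h_i+u_i)=m_ne_{o'}+\sum_ij_{\beta_i}\big(\pi_{b_i}(m_{i-1}a_i+h_i)\big)+\sum_ij_{\beta_i}(\pi_{b_i}u_i). \tag{2.6}$$
We read the right side as a representation at $o'$. The last sum is placed on the leaves $(\beta_i,*)$, where it costs at most $C$ by (2.4). The other terms are placed at the root and at the nodes $(\beta_i,s_i)$. These again form a chain, because $s(a,b)$ is symmetric. By (2.2) and (2.5), it remains to prove that
$$|m_n|^R+\sum_it_i|m_{i-1}|^R\le C. \tag{2.7}$$

Let $\theta_i=t_i/(2Q)$. By (2.1),
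$$|m_i|\le(1-\theta_i)|m_{i-1}|+C\theta_i\big(g_i+t_i^{-1/P}\|u_i\|\big).$$
If nonnegative numbers satisfy $\mu_i=(1-\theta_i)\mu_{i-1}+\theta_i\gamma_i$, then convexity and summation give, for $r\ge1$ and every $k$,
$$\mu_k^r+\sum_{i\le k}\theta_i\mu_{i-1}^r\le\mu_0^r+\sum_{i\le k}\theta_i\gamma_i^r. \tag{2.8}$$
Now $|m_i|$ is bounded by the sum of two such sequences. The first has $\mu_0=|\tau|$ and $\gamma_i=Cg_i$. For it we use (2.8) with $r=R$, together with (2.5). The second has $\mu_0=0$ and $\gamma_i=Ct_i^{-1/P}\|u_i\|$. For it we use (2.8) with $r=P$, together with (2.4). In particular the second sequence is bounded by $C$, so its estimate also holds with the larger exponent $R$. This proves (2.7).

**Step three.** The seminorm $N=\sup_oN_o$ is invariant, and $N_o\le N\le CN_o$ for every $o$. If $N(x),N(y)\le1$ and $N(x-y)\ge\epsilon$, then $N_o(x-y)\ge\epsilon/C$ for every $o$. So $N$ has a positive modulus of convexity depending only on $K$. The number $N(e_v)\in[1,C]$ does not depend on $v$, and we divide $N$ by it. Representations supported on the leaves give (2.3). □

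We now pass to finite graphs. In Lemmas 2.4–2.6, $\Lambda$ and $I$ are finite. An *invariant seminorm* means a $\Gamma$-invariant seminorm $Z$ on the finitely supported real functions on the points of $\mathbb T$, with $Z\le c\|\cdot\|_1$ for some $c$. We fix incidence graphs $G_n$ of girth greater than $8^n$, with point sets $V_n$, in which each point lies in at most $|I|$ blocks. Every subtree of $G_n$ embeds in $\mathbb T$, uniquely up to $\Gamma$. A vector is *$s$-sparse* if its support has at most $s$ elements.

Fix $s$, let $n$ be large, and let $S\subset V_n$ have at most $s$ elements. For $n<j\le2n$, the *$j$-clusters* of $S$ are the classes of the equivalence relation on $S$ generated by $\operatorname{dist}\le2^j$. A cluster has diameter at most $s4^n$, so the shortest paths between its points form a subtree. Hence $Z(x)$ is well defined when $x$ is supported in a cluster. For $x$ supported in $S$, put
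$$Z_S(x)^2=\frac1n\sum_{n<j\le2n}\ \sum_{j\text{-clusters }B}Z(x1_B)^2,\qquad Z^{(n)}(x)=Z_{\operatorname{supp}x}(x).$$
If $Z$ is a $\kappa$-seminorm, so is $Z_S$. Any inequality $Z\le CZ'+\eta\|\cdot\|_1$ passes to $Z^{(n)}$ and $Z'^{(n)}$.

For all but $s^2$ values of $j$, no distance in $S$ lies in $(2^j,2^{j+1}]$. For those $j$ the relation $\operatorname{dist}\le2^j$ is transitive on $S$, so the clusters of a subset are the traces of the clusters of $S$. Therefore
$$|Z_S(x)-Z^{(n)}(x)|\le cs\,n^{-1/2}\|x\|_1. \tag{2.9}$$

We use the following two notions.

- $Z$ is *$\kappa$-realizable* if, for all $s$, all $\epsilon>0$ and all large $n$, some $\kappa$-seminorm $H$ on $\mathbb R^{V_n}$ satisfies $|H-Z^{(n)}|\le\epsilon\|\cdot\|_1$ on $s$-sparse vectors.
- $Z$ is *$\kappa$-majorized* if there is $C$ such that, for all $s$, all $\epsilon>0$ and all large $n$, some $\kappa$-seminorm $H\le C\|\cdot\|_1$ on $\mathbb R^{V_n}$ satisfies $Z^{(n)}\le H+\epsilon\|\cdot\|_1$ on $s$-sparse vectors.

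**Lemma 2.4.** *Let $\kappa<\kappa'<2$. An invariant $\kappa$-seminorm $Z$ that is $\kappa$-majorized is $\kappa'$-realizable.*

*Proof.* We may assume that $C\ge1$ and $Z\le C\|\cdot\|_1$.

**Step one.** Given $s$ and $\eta>0$, we find for large $n$ a $\kappa$-seminorm $H\le C\|\cdot\|_1$ and a seminorm $\tilde Z\le H$ such that $|\tilde Z-Z^{(n)}|\le\eta\|\cdot\|_1$ on $s$-sparse vectors.

Choose $k=2^l$ with $2(\kappa/2)^{l/2}C^2/\eta\le\eta/3$, and $\eta'>0$ with $\eta'(1+C/\eta)\le\eta/3$. Let $H$ majorize $Z^{(n)}$ on $(k+1)s$-sparse vectors with error $\eta'$. Define
$$\tilde Z(x)=\inf\Big\{\sum_i\big(Z^{(n)}(x_i)+\eta\|x_i\|_1\big)+H(z):\ x=\sum_ix_i+z,\ \text{each }x_i\ s\text{-sparse}\Big\}.$$
Only the lower bound needs proof. Let $x$ be $s$-sparse with $\|x\|_1=1$. It suffices to consider decompositions of value at most $C$, for which $w=\sum_i\|x_i\|_1\le C/\eta$.

Let $\xi$ equal $wx_i/\|x_i\|_1$ with probability $\|x_i\|_1/w$, and let $\xi=0$ if $w=0$. Take independent copies $\xi_1,\dots,\xi_k$, with mean $\bar\xi$. Apply (2.9) to the union of the supports of $x,\xi_1,\dots,\xi_k$. Uniformly as $n\to\infty$, we get
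$$Z^{(n)}(x)\le\frac1k\sum_jZ^{(n)}(\xi_j)+H(x-\bar\xi)+\frac\eta3+o(1).$$
Now $x-\bar\xi=z+\mathbb E\xi-\bar\xi$. Taking expectations and using Lemma 1.8, we obtain $Z^{(n)}(x)\le\sum_iZ^{(n)}(x_i)+H(z)+\eta$ for large $n$.

**Step two.** We correct $\tilde Z$ to a $\kappa'$-seminorm.

Let $s$ and $\epsilon$ be given. Choose $\theta$ with $\kappa_1=\kappa^{1-\theta}2^\theta<\kappa'$, and put $\sigma=\epsilon/(6C)$. Choose $\gamma>0$ with $\sqrt{2\kappa_1}+12\gamma/\sigma\le\sqrt{2\kappa'}$.

For any $\kappa$-seminorm $H\le C\|\cdot\|_1$, let $Y=[H,\|\cdot\|_1]_\theta$. There are $L$ and $k$, independent of $H$ and $n$, such that every $x$ with $Y(x)\le1$ has a $k$-sparse approximation $\bar x$ with
$$\|\bar x\|_1\le L,\qquad H(x-\bar x)\le\gamma.$$
Indeed, a partial sum $x'$ from Lemma 1.7(3) satisfies $\|x'\|_1\le L$ and $H(x-x')\le\gamma/2$. Then apply Lemma 1.8, sampling the coordinates of $x'$ with probabilities proportional to their absolute values.

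Take $H$ and $\tilde Z$ from Step one, with sparsity $\max(s,2k)$ and $\eta=\min(\epsilon/2,\gamma/(2L))$. Suppose $Y(x,y)\le1$, and let $S$ be the union of the supports of $\bar x$ and $\bar y$. For large $n$, (2.9) gives $|\tilde Z-Z_S|\le(\gamma/L)\|\cdot\|_1$ on $\mathbb R^S$. Since $\tilde Z\le H$,
$$\tilde Z(x+y,x-y)\le\sqrt{2\kappa}\,Z_S(\bar x,\bar y)+4\sqrt2\gamma\le\sqrt{2\kappa}\,\tilde Z(x,y)+12\gamma.$$
By homogeneity, the resulting inequality holds for all $x,y$ with last term $12\gamma Y(x,y)$. By the choice of $\gamma$, the seminorm $(\tilde Z^2+\sigma^2Y^2)^{1/2}$ is therefore a $\kappa'$-seminorm. As $Y\le3C\|\cdot\|_1$, it is within $\epsilon\|\cdot\|_1$ of $Z^{(n)}$ on $s$-sparse vectors. □

**Lemma 2.5.** *Let $0<\theta<1$. Let $Z_0,Z_1\le\|\cdot\|_1$ be invariant $\kappa$-seminorms with*
$$Z_1\le CZ_0^{1-\theta/2}\|\cdot\|_1^{\theta/2}. \tag{2.10}$$
*There is $C'$ such that, for every $\eta>0$, some invariant $\kappa^{1-\theta}2^\theta$-seminorm $Y$ and some $L$ satisfy*
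$$Y\le3\|\cdot\|_1,\qquad Y\le3LZ_0,\qquad Z_1\le C'Y+\eta\|\cdot\|_1.$$

*Proof.* Let $L=e^k$, with $k$ a large integer. Put
$$Z'(x)=\inf_y\{\|y\|_1+LZ_0(x-y)\},\qquad Y=[Z_0,Z']_\theta.$$
Since $Z_0\le Z'\le\min(\|\cdot\|_1,LZ_0)$, Lemma 1.7 gives everything except the last inequality. In what follows, implied constants depend only on $C$ and $\theta$.

Let $Y(x)\le1$ and take $x_i$ from Lemma 1.7(3). The bound on $Z_0(x_i)$ holds for $i=0$ too, because $Z_0\le Z'$. For $0\le i\le k$, choose $y_i$ with
$$\|y_i\|_1\lesssim e^{(1-\theta)i},\qquad Z_0(x_i-y_i)\lesssim e^{(1-\theta)i-k}.$$
Then $Z_0(y_i)\lesssim e^{-\theta i}$, so $Z_1(y_i)\lesssim e^{-\theta i/2}$ by (2.10).

The remainder $z=x-\sum_{i\le k}y_i$ satisfies $Z_0(z)\lesssim e^{-\theta k}$ and $\|z\|_1\lesssim\|x\|_1+e^{(1-\theta)k}$. Hence $Z_1(z)\lesssim e^{-\theta k/2}(1+\|x\|_1)$. Altogether, $Z_1(x)\lesssim1+e^{-\theta k/2}\|x\|_1$, and homogeneity completes the proof. □

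**Lemma 2.6.** *Let $N\le\|\cdot\|_1$ be an invariant $\kappa$-seminorm, let $\kappa<\kappa'<2$, and let $\epsilon>0$. For large $n$ there is a $\kappa'$-norm $H$ on $\mathbb R^{V_n}$ such that $|H(x)-N(x)|\le\epsilon\|x\|_1$ whenever the support of $x$ has diameter at most $4$.*

*Proof.* Choose $\theta$ with $\kappa_1=\kappa^{1-\theta}2^\theta<\kappa'$. Call an invariant seminorm *admissible* if it is $\kappa''$-realizable for every $\kappa''\in(\kappa_1,2)$.

We deform $N$ by the analytic family of [25]. Let $(\gamma_v)$ be independent standard Gaussian variables on the vertices of $\mathbb T$. If $v=v_0,\dots,v_l=o$ is the path from $v$ to a fixed root, put
$$\xi_v(z)=z^l\gamma_o+\sqrt{1-z^2}\sum_{i<l}z^i\gamma_{v_i},\qquad|z|<1.$$
These $L_2$-valued functions are analytic, and bounded uniformly in $v$ on each smaller disc. For $0\le z<1$, the covariance of this Gaussian field is $z^{\operatorname{dist}(u,v)}$. So
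$$N_z(x)=\big(\mathbb E\,N((\xi_v(z)x_v)_v)^2\big)^{1/2}$$
is an invariant $\kappa$-seminorm with $N_z\le\|\cdot\|_1$. If the support of $x$ has diameter at most $4$, then
$$|N_z(x)-N(x)|\le\sqrt{2(1-z^4)}\,\|x\|_1. \tag{2.11}$$

Fix $z_*\in(0,1)$ with $\sqrt{2(1-z_*^4)}\le\epsilon/2$. Put $\rho=(1-z_*)/2$, and let $d$ bound the degrees of $\mathbb T$. Choose an integer $m$ so that $h=z_*/m$ satisfies $h\le1/(2d)$ and $h\le18^{-2/\theta}\rho$. Define invariant $\kappa$-seminorms by
$$Z_i^2=\frac1h\int_{ih}^{(i+1)h}N_z^2\,dz,\qquad0\le i\le m.$$

**Step one.** We show that $Z_0$ is admissible.

For $0\le z\le h$, the covariance matrix has row sums at most $2$, so it is dominated by twice the identity. Adding an independent Gaussian vector and using Jensen's inequality, we get $N_z\le\sqrt2N_0$.

The seminorm $N_0$ is $1$-unconditional. By Lemma 1.8, $N_0(1_B)\le(2\kappa)^{l/2}$ when $|B|\le2^l$. Define $r\in(1,2)$ by $2^{2/r-1}=\kappa_1$. Order the coordinates of $x$ by decreasing size and group them in sets of sizes $1,2,4,\dots$. Since $\kappa<\kappa_1$, this gives
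$$N_0(x)\le\sum_{l\ge0}(2\kappa)^{l/2}2^{-l/r}\|x\|_r\le C\|x\|_r.$$
As $r<2$, it follows that $Z_0^{(n)}\le\sqrt2C\|\cdot\|_r$. By Lemma 1.5(2), $Z_0$ is $\kappa_1$-majorized, and Lemma 2.4 applies.

**Step two.** We show that if $Z_{i-1}$ is admissible, then so is $Z_i$.

Let $\|x\|_1=1$, and regard $z\mapsto(\xi_v(z)x_v)_v$ as a function with values in $L_2(N)$. By Cauchy's estimates, its Taylor polynomial of degree less than $k$ at $ih$ has error at most $C(h/\rho)^k$ on $[(i-1)h,(i+1)h]$. Here $C$ depends only on $\rho$.

A vector valued polynomial of degree less than $k$ is bounded on $[1,3]$ by $18^k$ times its root mean square on $[-1,1]$. This follows by expanding in Legendre polynomials, the $l$-th of which is bounded by $6^l$ on $[1,3]$. Therefore
$$Z_i(x)\le18^kZ_{i-1}(x)+2C\,18^{k(1-2/\theta)}\qquad(k\ge1).$$
Choose $k$ with $18^{k-1}\le Z_{i-1}(x)^{-\theta/2}<18^k$, or let $k\to\infty$ if $Z_{i-1}(x)=0$. This proves (2.10) for the pair $Z_{i-1},Z_i$.

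Each $Y$ given by Lemma 2.5 is a $\kappa_1$-seminorm bounded by a multiple of $Z_{i-1}$. So it is $\kappa''$-majorized for all $\kappa''\in(\kappa_1,2)$, and hence admissible by Lemma 2.4. A realization of $Y$ with error at most $1$ is bounded by $4\|\cdot\|_1$. Since $Z_i\le C'Y+\eta\|\cdot\|_1$ with $C'$ independent of $\eta$, the seminorm $Z_i$ is $\kappa''$-majorized with constant $4C'$. By Lemma 2.4 it is admissible.

Thus $Z_m$ is $\kappa'$-realizable. For large $n$, a set of diameter at most $4$ is a single cluster, and its size is bounded in terms of $d$. Now (2.11) gives the required estimate. Adding a small Euclidean term to $H^2$ makes $H$ a norm. □

The converse implications rest on time reversal, a device also used in [22].

**Lemma 2.7.** *Let $X$ be uniformly convex and smooth, and let $k,l\in[-1,1]$. Suppose that for all $n\ge1$ and $\eta>0$ there are finitely valued random vectors $x,y\in S_X$ with*
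$$|\mathbb E\langle Jx,y\rangle-k^n|\le\eta,\qquad|\mathbb E\langle Jy,x\rangle-l^n|\le\eta.$$
*Then $1-l\le8(1-k)/\delta_X(1/4)$.*

*Proof.* Put $\delta=\delta_X(1/4)$. If unit vectors satisfy $\|x-y\|\ge1/4$, then $\triangle(x,y)\ge2-\|x+y\|\ge2\delta$. So all unit vectors satisfy
$$\triangle(y,x)\le\|x-y\|\le\tfrac14+\triangle(x,y)/\delta.$$
Taking expectations, we get $1-l^n\le\frac14+n(1-k)/\delta$ for all $n$. If $k=1$, this forces $l=1$.

Otherwise put $\nu=\delta/(4(1-k))$. We must show that $1-l\le2/\nu$, which is trivial if $\nu<1$. If $\nu\ge1$, then $l^n\ge1/2$ for $1\le n\le\nu$. Hence $l>0$ and $1-l\le-\log l\le(\log2)/\lfloor\nu\rfloor\le2/\nu$. □

We can now establish the characterization.

**Theorem 2.8.** *Let $E$ be a smooth real Banach space of dimension at least two, and let $1<p<\infty$. The following are equivalent.*

(a) *There is a constant $K$ such that $\triangle_p(x,y)\le K\triangle_p(y,x)$ for all $x,y\in E$.*

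(b) *$E$ is contained isometrically in a uniformly convex and uniformly smooth Banach space that is isotropic along $E$.*

(c) *Some uniformly convex and uniformly smooth Banach space reproduces the duality map of $E$.*

*Moreover, for each $K\ge1$ there is a separable, uniformly convex and uniformly smooth space $X_K$ which, under every equivalent norm, reproduces the duality map of every $K$-symmetric space.*

*Proof.* By Lemma 1.6, we may assume in Steps one and two that $E$ is $K$-symmetric. In Steps three and four it suffices to treat unit vectors.

**Step one.** We show that (a) implies (b).

Let $\Lambda$ contain one vector from each antipodal pair in $S_E$, and let $I=\mathbb N$. With $N$ from Lemma 2.3, let $X$ be the completion of $W/\ker N$. It is uniformly convex. Fix a block $\beta_0$. The map $j_{\beta_0}$ is isometric, and it sends $S_E$ into the set $\{\pm e_v\}$, which is one orbit of $\pm\Gamma$.

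Fix a point $o$, and write $x\in W$ as $\tau e_o+\sum_\beta j_\beta(h_\beta)$ with $h_\beta\in\ker Ja_\beta$. Since $I$ is infinite, there are $n$ automorphisms fixing $o$ that move the blocks of this finite sum to pairwise disjoint sets. By (2.3), the mean of the $n$ images of $x$ is within $O(n^{-1/Q})$ of $\tau e_o$. So if $y\in X$ is fixed by all automorphisms fixing $o$, then $\operatorname{dist}(y,\mathbb Re_o)\le\|y-x\|$ for all $x\in W$. Hence $y\in\mathbb Re_o$.

By Lemma 1.5(3), $\pm\Gamma$ preserves an equivalent uniformly convex and uniformly smooth norm. This norm is constant on $j_{\beta_0}(S_E)$. After rescaling it, we have (b).

**Step two.** We construct $X_K$, and so show that (a) implies (c).

By Lemma 1.5(2), all the seminorms of Lemma 2.3 are $\kappa$-seminorms for one $\kappa=\kappa(K)<2$. Fix $\kappa'\in(\kappa,2)$. Choose a sequence of finite dimensional spaces with $\kappa'$-norms that is dense among all such spaces in the Banach–Mazur distance. Let $(X,\|\cdot\|)$ be their $\ell_2$-sum. Its norm is a $\kappa'$-norm, so by Lemma 1.5 it has a uniformly convex and uniformly smooth renorming $X_K$.

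Let $|\cdot|$ be any equivalent norm on $X$, and let $M_1,\dots,M_m$ be bounded maps from its unit sphere into $X^*$. Let $B$ bound them in the dual norm of $\|\cdot\|$. Let $F$ be a finite dimensional $K$-symmetric space. We may assume $\dim F\ge2$, because a line is a subspace of the Euclidean plane. We make the following choices, in order.

1. Take a small $\eta>0$ and a finite $\eta$-net $\Lambda\subset S_F$ that contains a basis of $F$ and has no antipodal pair.
2. Take an integer $m_0$ with $B(Cm_0^{1/P}+1)<\eta m_0$, where $C$ is the constant in (2.3).
3. For $\frac12\le\|x\|\le2$ and $y=x/|x|$, the vectors $(|x|,\langle M_1y,y\rangle,\dots,\langle M_my,y\rangle)$ form a bounded set. Partition it into $r$ sets of diameter at most $\eta$. This colours such vectors $x$ with $r$ colours.
4. Take $d$ from Lemma 1.9, applied to $|\Lambda|$, $r$ and $mm_0$. Take the corresponding graphs $G_n$ of girth greater than $8^n$, and let $|I|=d$.

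Apply Lemma 2.3 to $F$, and Lemma 2.6 to the seminorm $c\mapsto N(\sum_vc_ve_v)$. For any $\eta'>0$, we obtain $n$ and vectors $x_v\in X$, $v\in V_n$, such that
$$\Big|\,\Big\|\sum_vc_vx_v\Big\|-N\Big(\sum_vc_ve_v\Big)\Big|\le\eta'\|c\|_1 \tag{2.12}$$
whenever the support of $c$ has diameter at most $4$.

For each block $\beta$, let $\iota_\beta:F\to X$ be the linear map with $\iota_\beta a=x_{\beta(a)}$ for $a$ in the chosen basis. Take $\eta'$ small enough. Then (2.12) and the relations of $W$ give $\frac12\le\|x_v\|\le2$ and
$$\|\iota_\beta a-x_{\beta(a)}\|\le\eta\qquad\text{for all }a\in\Lambda.$$
If distinct blocks $\beta_1,\dots,\beta_{m_0}$ satisfy $\beta_i(a_i)=v$, and $h_i\in\ker Ja_i$ are unit vectors, then (2.12) and (2.3) also give
$$\Big\|\sum_i\iota_{\beta_i}h_i\Big\|\le Cm_0^{1/P}+1. \tag{2.13}$$

Put $y_v=x_v/|x_v|$. Call $\beta$ *bad for $(v,j)$* if $v=\beta(a)$ for some $a$ and $\langle M_jy_v,\iota_\beta h\rangle>\eta$ for some unit vector $h\in\ker Ja$. By (2.13) and the choice of $m_0$, fewer than $m_0$ blocks are bad for a given pair. So at most $mm_0|V_n|$ blocks are bad for some pair. Give each point $v$ the colour of $x_v$. By Lemma 1.9, some monochromatic block $\beta$ is not bad for any pair.

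Fix a point $u$ of this block. Put $\iota=\iota_\beta/|x_u|$ and $c_j=\langle M_jy_u,y_u\rangle$. Below, implied constants depend only on $B$ and on the equivalence of the two norms.

For $a\in\Lambda$ and $v=\beta(a)$, we have $|\iota a-y_v|=O(\eta)$. Since $\Lambda$ is an $\eta$-net, $\iota$ is $O(\eta)$-isometric for $|\cdot|$. Write $z\in S_F$ as $\langle Ja,z\rangle a+\pi_az$, and note that $\|\pi_az\|\le2$. Since $\beta$ is monochromatic and not bad,
$$\langle M_jy_v,\iota z\rangle=c_j\langle Ja,z\rangle+O(\eta).$$
Finally, $J$ is uniformly continuous on $S_F$. So for small $\eta$, the estimates of Definition 1.4 hold for every $a\in S_F$.

**Step three.** We show that (b) implies (a).

Let $X$ be as in (b). Fix $a,b\in S_E$, and put $k=\langle Ja,b\rangle$ and $l=\langle Jb,a\rangle$. Let $\mathcal H$ be the stabilizer of $a$.

For $y\in X$, the element of least norm in the closed convex hull of $\mathcal Hy$ is fixed by $\mathcal H$, so it is a multiple of $a$. By smoothness, $Ja$ is constant on this hull. The element is therefore $\langle Ja,y\rangle a$.

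Take a surjective isometry $g_0$ with $g_0a=b$, so that $\langle Ja,g_0^{-1}a\rangle=l$. Given $\eta>0$, there are independent finitely valued random elements $h,h'$ of $\mathcal H$ with
$$\|\mathbb E\,hb-ka\|\le\eta,\qquad\|\mathbb E\,h'g_0^{-1}a-la\|\le\eta.$$
Then $g=hg_0h'^{-1}$ satisfies $\|\mathbb E\,ga-ka\|\le\eta$ and $\|\mathbb E\,g^{-1}a-la\|\le\eta$. Let $w$ be a product of $n$ independent copies of $g$. By induction,
$$\|\mathbb E\,wa-k^na\|\le n\eta,\qquad\|\mathbb E\,w^{-1}a-l^na\|\le n\eta.$$
Since $\langle J(wa),a\rangle=\langle Ja,w^{-1}a\rangle$, Lemma 2.7 applies with $x=a$ and $y=wa$. It gives
$$\triangle(b,a)\le\frac8{\delta_X(1/4)}\,\triangle(a,b). \tag{2.14}$$

**Step four.** We show that (c) implies (a).

Let $X$ be as in (c), and let $a,b,k,l$ be as in Step three. Let $\mathcal K$ be the set of triples $(M_1,M_2,\phi)$, where $M_1,M_2$ map $S_X$ into the unit ball of $X^*$ and $\phi$ maps $S_X$ into $[-1,1]$. This set is convex, and it is compact for pointwise weak convergence. Put
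$$\Phi(x,y)=\langle M_1x,y-kx\rangle+\langle M_2y,x-ly\rangle+\phi(x)-\phi(y).$$

Apply Definition 1.4 to the span of $a,b$ and to the maps $M_1$, $M_2$ and $M_3x=\phi(x)Jx$. Let $x,y$ be the resulting points near $\iota a,\iota b$. We have $\langle Ja,b-ka\rangle=\langle Jb,a-lb\rangle=0$, and both $\phi(x)$ and $\phi(y)$ are close to $c_3$. Hence $\inf\Phi\le0$ for every triple.

By Lemma 1.5(4), for each $\eta>0$ there is a finitely supported probability $\mu$ on $S_X\times S_X$ with $\int\Phi\,d\mu\le\eta$ for all triples. If $\mu_1,\mu_2$ are its marginals, this means that
$$\sum_x\Big\|\sum_y\mu(x,y)(y-kx)\Big\|+\sum_y\Big\|\sum_x\mu(x,y)(x-ly)\Big\|+\|\mu_1-\mu_2\|_1\le\eta.$$
Add to $\mu$ a nonnegative measure with marginals $(\mu_2-\mu_1)_+$ and $(\mu_1-\mu_2)_+$, and normalize. The new probability has equal marginals, and each of the first two sums is at most $2\eta$.

Let $x_0,\dots,x_n$ be the stationary Markov chain whose consecutive pairs have this law. Conditioning on the past gives
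$$|\mathbb E\langle Jx_0,x_{i+1}\rangle-k\,\mathbb E\langle Jx_0,x_i\rangle|\le2\eta.$$
So $|\mathbb E\langle Jx_0,x_n\rangle-k^n|\le2n\eta$. The reversed chain is also Markov, so $|\mathbb E\langle Jx_n,x_0\rangle-l^n|\le2n\eta$. Lemma 2.7 again gives (2.14). □

Keeping only the map $\iota$ in Definition 1.4, we obtain a theorem of Krivine type.

**Corollary 2.9.** *Every $K$-symmetric Banach space is finitely representable in every space isomorphic to $X_K$.*

Applying the theorem to selections of multivalued operators, we obtain the following.

**Corollary 2.10.** *Let $U:X_K\to2^{X_K^*}$ have nonempty and uniformly bounded values on the unit sphere; for example, $U$ may be an everywhere defined maximal monotone operator that is bounded on bounded sets. Let $F$ be finite dimensional and $K$-symmetric, and let $\epsilon>0$. Then there are an $\epsilon$-isometric map $\iota:F\to X_K$ and a number $c$ such that, for each $a\in S_F$, some $(x,x^*)$ in the graph of $U$ satisfies*
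$$\|x-\iota a\|\le\epsilon,\qquad\|\iota^*x^*-cJ_Fa\|\le\epsilon.$$

**Remark 2.11.** Condition (a) passes to subspaces. It passes to $L_r(\mu;E)$ for $1<r<\infty$, since by Lemma 1.6 one may take $p=r$ and integrate. It also holds when $\triangle(a,b)$ is comparable to $\|a-b\|^2$ on the sphere. So Theorem 2.8 covers Lebesgue, Sobolev and mixed-norm spaces with exponents in $(1,\infty)$. It also covers every finite dimensional space whose sphere is $C^2$ with positive curvature.

**Remark 2.12.** Theorem 2.8 compares with earlier work as follows.

1. The results of [14, 18, 20] concern Euclidean and $L_p$ geometry. Here the geometry is that of any space satisfying (1.3), although the ambient space $X_K$ is larger.
2. In contrast to [3, 19], the ambient space is uniformly convex.
3. The hypothesis is necessary as well as sufficient.

We do not claim that the space in (b) is transitive on its whole sphere, and we give no bound on the dimensions needed in (c).

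## 3. Application to split variational inclusion and minimization problems

One may try to improve the behaviour of (1.2) by choosing a better equivalent norm. On $X_K$, no such choice avoids any finite run that occurs in finite dimensional $K$-symmetric spaces.

**Theorem 3.1.** *Let $E_1,E_2$ be finite dimensional $K$-symmetric spaces. Let $U,T$ be maximal monotone operators on them, let $A:E_1\to E_2$ be linear, and let $\Omega$ be the solution set of (1.1). Let $x_1,\dots,x_m$ be generated by (1.2) with given $\delta_n,\lambda_n>0$.*

*Let $X_1,X_2$ be any uniformly convex and uniformly smooth renormings of $X_K$, and let $\epsilon>0$. Then there are $\epsilon$-isometric maps $\iota_i:E_i\to X_i$ and a problem (1.1) on $X_1,X_2$ with solution set $\iota_1\Omega$, such that its iterates from $\iota_1x_1$, with the same parameters, satisfy*
$$\|\hat x_n-\iota_1x_n\|\le\epsilon\qquad(1\le n\le m).$$
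*If the given problem is a split minimization problem, so is the new one.*

*Proof.* Corollary 2.9 provides $\eta$-isometric maps $\iota_i$ for every $\eta>0$. Put
$$\hat U(\iota_1x)=\{x^*\in X_1^*:\iota_1^*x^*\in Ux\},$$
and let $\hat U$ be empty outside $\iota_1E_1$. Define $\hat T$ in the same way. The values of $\hat U$ are invariant under translation by the annihilator of $\iota_1E_1$. So any pair monotonically related to $\hat U$ has its first coordinate in $\iota_1E_1$, and the maximality of $U$ gives that of $\hat U$. The same holds for $\hat T$. If $U=\partial f$, then $\hat U$ is the subdifferential of $f\circ\iota_1^{-1}$ extended by $+\infty$, and likewise for $T$.

Let $\hat A=\iota_2AL$, where $L$ is a bounded left inverse of $\iota_1$. The new solution set is $\iota_1\Omega$.

The map $J_i'=\iota_i^*J^p_{X_i}\iota_i$ is the duality map of the norm pulled back by $\iota_i$. We have $\iota_1^*\hat A^*=A^*\iota_2^*$ and
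$$(J^p_{X_1}+\delta\hat U)^{-1}=\iota_1(J_1'+\delta U)^{-1}\iota_1^*,$$
with a similar identity for $T$. So $\hat x_n=\iota_1x_n'$, where the $x_n'$ are the iterates of the given problem in the pulled back norms.

As $\eta\to0$, $J_i'\to J^p_{E_i}$ uniformly on bounded sets, because these are gradients of convergent differentiable convex functions in finite dimensions. If $\xi'\to\xi$, the points $(J_1'+\delta U)^{-1}\xi'$ are bounded, by coercivity and monotonicity. Their cluster points solve $\xi\in J^p_{E_1}u+\delta Uu$, which has a unique solution. The same argument applies to $T$. By induction, $x_n'\to x_n$ for each $n\le m$. □

Only the restriction of $\hat A$ to $\iota_1E_1$ enters the iteration, and its norm tends to $\|A\|$ as $\eta\to0$. We do not bound the norm of $\hat A$ on all of $X_1$.

## 4. A numerical example

Uniform convexity and uniform smoothness, the standing assumptions of [1], do not imply the conditions of Theorem 2.8. Let $E$ be $\mathbb R^2$ with the Day–James norm
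$$\|(u,v)\|=\begin{cases}(u^2+v^2)^{1/2},&uv\ge0,\\(u^4+v^4)^{1/4},&uv\le0.\end{cases}$$
This plane is smooth and strictly convex, hence uniformly smooth and uniformly convex. For $0<t<1$, take the unit vectors
$$a=\big((1-t^4)^{1/4},-t\big),\qquad b=\big((1-t^4)^{1/2},t^2\big).$$
Then $Ja=((1-t^4)^{3/4},-t^3)$ and $Jb=b$. Therefore
$$\triangle(a,b)=1-(1-t^4)^{5/4}+t^5,\qquad\triangle(b,a)=1-(1-t^4)^{3/4}+t^3.$$

| $t$ | $\triangle(a,b)$ | $\triangle(b,a)$ | ratio |
|---|---|---|---|
| $10^{-1}$ | $1.350\times10^{-4}$ | $1.075\times10^{-3}$ | $7.96$ |
| $10^{-2}$ | $1.260\times10^{-8}$ | $1.008\times10^{-6}$ | $79.96$ |
| $10^{-3}$ | $1.251\times10^{-12}$ | $1.001\times10^{-9}$ | $799.96$ |

The ratio is asymptotic to $4/(5t)$, so (a) fails. By Theorem 2.8, no uniformly convex and uniformly smooth space is isotropic along $E$, and none reproduces its duality map. Yet the sphere of $E$ is made of arcs of the spheres of $\ell_2^2$ and $\ell_4^2$, and both of these planes satisfy all three conditions.

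## References

[1] M. Abbas, F. Gürsoy, Y. Ibrahim and A.R. Khan, Split variational inclusions for Bregman multivalued maximal monotone operators. *RAIRO-Oper. Res.* **55** (2021) S2417–S2431.

[2] U. Bader, A. Furman, T. Gelander and N. Monod, Property (T) and rigidity for actions on Banach spaces. *Acta Math.* **198** (2007) 57–105.

[3] D. Bartošová, J. López-Abad, M. Lupini and B. Mbombo, The Ramsey property for Banach spaces and Choquet simplices. *J. Eur. Math. Soc.* **24** (2022) 1353–1388.

[4] H.H. Bauschke, J. Bolte and M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math. Oper. Res.* **42** (2017) 330–348.

[5] B. Beauzamy, *Espaces d'interpolation réels: topologie et géométrie*. Lecture Notes in Math. 666. Springer (1978).

[6] Y. Benoist, Convexes hyperboliques et fonctions quasisymétriques. *Publ. Math. IHÉS* **97** (2003) 181–237.

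[7] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **18** (2002) 441–453.

[8] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994) 221–239.

[9] J.A. Clarkson, The von Neumann–Jordan constant for the Lebesgue spaces. *Ann. Math.* **38** (1937) 114–115.

[10] M.M. Day, Uniform convexity III. *Bull. Amer. Math. Soc.* **49** (1943) 745–750.

[11] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm. *Israel J. Math.* **13** (1972) 281–288.

[12] P. Erdős and A. Hajnal, On chromatic number of graphs and set-systems. *Acta Math. Acad. Sci. Hungar.* **17** (1966) 61–99.

[13] K. Fan, Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** (1953) 42–47.

[14] V. Ferenczi, J. López-Abad, B. Mbombo and S. Todorcevic, Amalgamation and Ramsey properties of $L_p$ spaces. *Adv. Math.* **369** (2020) 107190.

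[15] C. Finet, Uniform convexity properties of norms on a super-reflexive Banach space. *Israel J. Math.* **53** (1986) 81–92.

[16] L. Forzani and D. Maldonado, On geometric characterizations for Monge–Ampère doubling measures. *J. Math. Anal. Appl.* **275** (2002) 721–732.

[17] S. Kindermann, A note on the approximate symmetry of Bregman distances. arXiv:1808.06790 (2018).

[18] J.-L. Krivine, Sous-espaces de dimension finie des espaces de Banach réticulés. *Ann. Math.* **104** (1976) 1–29.

[19] W. Lusky, A note on rotations in separable Banach spaces. *Studia Math.* **65** (1979) 239–242.

[20] V.D. Milman, A new proof of A. Dvoretzky's theorem on cross-sections of convex bodies. *Funct. Anal. Appl.* **5** (1971) 288–295.

[21] A. Moudafi, Split monotone variational inclusions. *J. Optim. Theory Appl.* **150** (2011) 275–283.

[22] A. Naor, Y. Peres, O. Schramm and S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* **134** (2006) 165–197.

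[23] M. Nilsson and P. Giselsson, The symmetry coefficient of positively homogeneous functions. arXiv:2504.18296 (2025).

[24] G. Pisier, Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique.

[25] T. Pytlik and R. Szwarc, An analytic family of uniformly bounded representations of free groups. *Acta Math.* **157** (1986) 287–309.

[26] Y. Qiu, On the UMD constants for a class of iterated $L_p(L_q)$ spaces. *J. Funct. Anal.* **263** (2012) 2409–2429.

[27] F. Schöpfer, T. Schuster and A.K. Louis, An iterative regularization method for the solution of the split feasibility problem in Banach spaces. *Inverse Probl.* **24** (2008) 055008.

[28] Y. Takahashi and M. Kato, Von Neumann–Jordan constant and uniformly non-square Banach spaces. *Nihonkai Math. J.* **9** (1998) 155–169.

[29] A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. Preprint, arXiv:2612.22918 (2026).
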